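# The Worst-Case Gain of General Base Class Selection: Four Regimes for Cosine Similarity and Polynomial Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. choose $m$ base classes for few-shot learning by maximizing top-$K$ similarity to the novel classes, minus a multiple of the average similarity. Their guarantees are anchored at the mean similarity $Q$. In their General Selection setting, the novel classes are unknown and the candidates stand in for them. We determine how far above this anchor a selection can be guaranteed to get in that setting, for cosine similarity in dimension $d$.

Put $k=m/K-1>0$. For $k$ at most polynomial in $d$, the worst-case gain, as a fraction of $1-Q$, has order $k/d$, then $d^{-2/3}$, then $\sqrt k/d$, then $d^{-1/2}$. The breaks are at $k=d^{1/3}$, $d^{2/3}$ and $d$. Random selection achieves at least this order in expectation on every instance. On explicit instances, even with nonnegative features, no selection exceeds it. Away from the breaks we prove asymptotic lower bounds with leading constants $\frac12,1,2,1$. The first two are sharp throughout their ranges, and the last two are sharp along explicit parameter sequences.

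## 1. Introduction

A few-shot classifier is trained on base classes and then adapted to novel classes. Zhou, Cui, Jia, Yang and Tian [1] showed that the choice of base classes matters, and turned it into a submodular problem derived from the Similarity Ratio. Their Theorems 2 and 4 state lower bounds that combine the optimum with $Q$, the mean similarity between candidates and novel classes. Thus $Q$ serves as a floor that is available on every instance.

The hardest of their three settings is *General Selection*. The base set must be fixed before the novel classes are seen, so the candidates are treated as a sample of the world and used as the novel classes. The similarity matrix is then the Gram matrix of unit vectors in $\mathbb R^d$, a fact that the submodular analysis does not use. We ask how much this geometry raises the floor.

Random unit vectors have inner products of order $d^{-1/2}$, and a regular simplex allows a gain of only $k/d$. One might therefore expect the answer $\min\{k/d,d^{-1/2}\}$. This is wrong by a power of $d$. For polynomially bounded $k$, the answer has the order of

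$$
g(k,d)=\begin{cases}
k/d, & 0<k\le d^{1/3},\\
d^{-2/3}, & d^{1/3}\le k\le d^{2/3},\\
\sqrt k/d, & d^{2/3}\le k\le d,\\
d^{-1/2}, & k\ge d.
\end{cases}\tag{1}
$$

In particular, there is an intermediate range in which multiplying the budget by $d^{1/3}$ does not change the order of the best guarantee. After that range, the guarantee starts to grow again.

Two difficulties arise in the lower bound. An instance with small gain may contain many very similar pairs, so packing bounds do not apply to it. Also, the objective rewards large similarities, so the variance forced by the dimension can hide in the lower tail. We handle both with a packing inequality that needs only an average bound on the upper tail.

The same function measures the room for improvement over the main baseline of [1]. Without the penalty term, and for polynomially bounded $k$, the largest possible ratio between the optimal gain and the gain of Random Selection is $\Theta(1/g(k,d))$.

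## 2. Related Work

**Submodular Selection.** The guarantees in [1] build on [2, 3]. For nonnegative similarities and no penalty, Barman et al. [4] obtained the ratio $1-K^Ke^{-K}/K!$, which is optimal unless P = NP [5]. These results compare an algorithm with the optimum, and do not say how large the optimum must be. Munagala, Shen and Wang [6] use a random committee as a benchmark for related objectives with rank-based scores. We know of no earlier determination of the dimension dependence studied here.

**Nearly Orthogonal Codes.** The closest mathematical work concerns unit vectors whose pairwise inner products are all at most $\alpha$. Our moment inequalities come from the bounds of Welch, Sidel'nikov and Levenshtein [7, 8, 9]. Balla [10] proved that there are at most $(2+o(1))d$ such vectors when $\alpha=o(d^{-2/3})$. A code of Sidel'nikov [8] shows that this exponent is best possible.

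Räty, Sudakov and Tomon [11] found related changes of regime for the second eigenvalue of a dense graph. We borrow two ideas from that area: counting triangles through the trace of a cube, and obtaining intermediate examples by restricting an elliptic-quadric construction. The codes below are tools, and we claim no novelty for them as packings.

A packing bound gives a selection guarantee for $K=1$, by taking a maximal $\alpha$-code among the candidates. This gives no positive $\alpha$ for $m<2d$, and reaches order $d^{-1/2}$ only at $m=\Omega(d^{3/2})$. Our guarantee reaches $d^{-2/3}$ at $m\approx d^{1/3}$ and $d^{-1/2}$ at $m\approx d$. It is also measured above $Q$ and covers every $K<m$.

## 3. Preliminary Study

### 3.1. The Gain of a Selection

Fix integers $1\le K<m$ and a real $\lambda$, and put $k=m/K-1$. An *instance* is a finite set $B$ of at least $m$ classes, with unit features $c_x\in\mathbb R^d$. Different classes may share a feature. Unless indicated otherwise, $x$ and $y$ are independent and uniform in $B$. Let $f(x,y)=\langle c_x,c_y\rangle$ and $Q=\mathbb Ef(x,y)$. We exclude the trivial case $Q=1$.

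Let $M^K$ denote the sum of the $K$ largest entries of a list. With no previously selected classes and with $B$ as the novel set, the objective of [1] is

$$
h(U)=\mathbb E_x\Big[\frac1K M^K\big((f(x,u))_{u\in U}\big)-\frac\lambda m\sum_{u\in U}f(x,u)\Big],\qquad U\subseteq B,\ |U|=m.
$$

Define the *gain* of $U$, and the gain of Random Selection, by

$$
\Gamma(U)=\frac{h(U)-(1-\lambda)Q}{1-Q},\qquad \Delta=\mathbb E_U\Gamma(U).
$$

Here $U$ is a uniformly random $m$-subset. The expected penalty is $\lambda Q$, so $\Delta$ does not depend on $\lambda$.

The General Selection experiments of [1] have $d=512$ and $1\le k<33$. Budgets with $k$ well below $d$ are therefore of particular interest.

### 3.2. The Relationship Between Gain and Codes

An $(L,n,\alpha)$-*code* is a list of $n$ unit vectors in $\mathbb R^L$ that sum to zero and have pairwise inner products at most $\alpha$. It is *binary* if all coordinates are $\pm L^{-1/2}$.

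**Lemma 1.** *Given an $(L,n,\alpha)$-code and $Q\in[0,1)$, there are arbitrarily large instances in $\mathbb R^{L+1}$ with mean similarity $Q$ such that, for all $U$ and $\lambda$,*

$$
\Gamma(U)\le\min\Big\{1,\ \alpha+(1-\alpha)\frac{k+1}{n}\Big\}.
$$

*For $Q=0$, dimension $L$ suffices. For a binary code and $Q\ge\frac12$, the features can be taken nonnegative in $\mathbb R^{2L+1}$.*

So codes give instances with small gain. The next section shows that, for polynomial budgets, arbitrary instances are at most a constant factor worse.

## 4. Guarantees

All proofs are in the Appendix. We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. The notation $a\ll b$ means $a/b\to0$.

### 4.1. A Brief Introduction to the Matrix Tools

For a symmetric matrix, $\|\cdot\|_3$ denotes the $\ell_3$ norm of its eigenvalues, the Schatten norm. It satisfies the triangle inequality and Hölder's inequality $|\operatorname{tr}XYZ|\le\|X\|_3\|Y\|_3\|Z\|_3$.

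For a symmetric function $\varphi$ on $S\times S$, let $[\varphi]$ be the matrix with entries $\varphi(x,y)/|S|$. If $0\le\varphi\le a$ and every row of $\varphi$ has mean at most $\rho$, then

$$
\|[\varphi]\|_3^3\le\|[\varphi]\|_{\rm op}\operatorname{tr}[\varphi]^2\le a\rho^2.\tag{2}
$$

Now let $t(x,y)=\langle v_x,v_y\rangle$ with $v_x\in\mathbb R^d$, and put $\beta=\mathbb E|v_x|^2$, averaging over $S$. Then

$$
\mathbb Et\ge0,\qquad \mathbb Et^3\ge0,\qquad \mathbb Et^2\ge\beta^2/d,\qquad \|[t]\|_3\ge\beta d^{-2/3}.\tag{3}
$$

The first two hold because $\mathbb Et^j=|\mathbb Ev_x^{\otimes j}|^2$. The last two hold because $[t]$ is positive semidefinite, with trace $\beta$ and rank at most $d$.

**Lemma 2.** *Let $T$ be positive semidefinite, and let $P,F$ be symmetric with $T\le P+F$ entrywise. Put $\sigma=\|P\|_3+\|F\|_3$. Then $\|T\|_3\le3\sigma$ and $\operatorname{tr}(P-T)^3\ge-19\sigma^2\|F\|_3$.*

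These facts give a packing inequality that tolerates similar pairs.

**Lemma 3.** *Let $v_x\in\mathbb R^d$, $x\in S$, satisfy $\frac12\le|v_x|^2\le\frac32$. Suppose that $\kappa\ge1$, $\tau\ge0$, and*

$$
\mathbb E_{y\in S}(\langle v_x,v_y\rangle-\tau)_+\le\tau/\kappa\qquad\text{for every }x\in S.
$$

*Then $\tau\ge c_0\,g(\kappa,d)$ for an absolute constant $c_0>0$.*

### 4.2. Case 1: All Parameters

**Theorem 1.** *There is an absolute constant $c>0$ such that $\Delta\ge c\,g(k,d)$ for every instance and all $1\le K<m$. Equivalently, for every $\lambda$, Random Selection satisfies*

$$
\mathbb Eh(U)\ge(1-\lambda)Q+c(1-Q)\,g(k,d).
$$

The proof passes through sampling with replacement. The bound therefore also holds out of sample, when the selected classes and the novel classes are independent draws from one finite population.

### 4.3. Case 2: Away from the Breaks

**Theorem 2.** *Along any sequence of instances with $d\to\infty$,*

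$$
\Delta\ge(1-o(1))\cdot\begin{cases}
k/(2d), & \text{(a) if } 1\ll k\ll d^{1/3},\\
d^{-2/3}, & \text{(b) if } d^{1/3}\ll k\ll d^{2/3},\\
2\sqrt k/d, & \text{(c) if } d^{2/3}\ll k\ll d,\\
d^{-1/2}, & \text{(d) if } d\ll k.
\end{cases}
$$

## 5. Examples

### 5.1. Construction

The two middle regimes use the classical elliptic-quadric code (see [12]), with its coordinates restricted by an additive subgroup.

**Lemma 4.** *Let $2\le s\le q$ be powers of the same prime, and put $L=(s-1)q^2$. There is an $(L,sq^3,q/L)$-code, which is binary if the prime is $2$. Its instances from Lemma 1 satisfy*

$$
\Gamma(U)\le\frac1L\Big(q+\frac{k+1}q\Big).\tag{4}
$$

The best choice in (4) would be $q\approx\sqrt k$. The constraint $s\le q$ forces $q\ge L^{1/3}$, and this produces the first plateau.

### 5.2. Results

**Theorem 3.** *For every $a\ge1$ there is a constant $C_a$ with the following property. Let $d\ge3$, $1\le K<m$, $k\le d^a$ and $Q\in[0,1)$. There are arbitrarily large instances in $\mathbb R^d$ with mean similarity $Q$ such that, for all $U$ and $\lambda$,*

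$$
h(U)\le(1-\lambda)Q+C_a(1-Q)\,g(k,d).
$$

*If $Q\ge\frac12$, the features can be taken nonnegative.*

Consider any guarantee $h(U)\ge\theta\,h(\mathrm{OPT})+(1-\theta)\Phi$, where $\theta<1$ and the floor $\Phi$ depends only on $Q,d,m,K,\lambda$. It forces $\Phi\le h(\mathrm{OPT})$. Theorem 3 therefore limits every such floor, regardless of running time.

In these examples, the obstacle is that the novel classes are unknown. Each feature occurs at least $m$ times. If up to $m/K$ novel classes from $B$ were announced in advance, each could be given top-$K$ similarity $1$.

**Theorem 4.** *In each of the following cases, there are instances with $Q=0$ on which $\max_U\Gamma(U)$ is at most $1+o(1)$ times the corresponding expression in Theorem 2:*

- *throughout ranges (a) and (b);*
- *in range (c), when $d=(s-1)q^2$ and $k\sim q^2$, for powers $1\ll s\ll q$ of a common prime;*
- *in range (d), when $d$ is a power of $4$ and $k\ll d^{3/2}$.*

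**Corollary 1.** *Let $\lambda=0$, $d\ge3$, $1\le K<m$ and $k\le d^a$. The supremum of $\max_U\Gamma(U)/\Delta$ over instances in $\mathbb R^d$ is $\Theta_a(1/g(k,d))$. The same holds over instances with nonnegative features.*

Table 1 collects the results.

**Table 1.** The worst-case gain. Leading constants are for unrestricted features, in the sense of Theorems 2 and 4.

| Range of $k$ | Order | Leading constant | Extremal codes |
|---|---|---|---|
| up to $d^{1/3}$ | $k/d$ | $1/2$ | simplex, cross-polytope |
| $d^{1/3}$ to $d^{2/3}$ | $d^{-2/3}$ | $1$ | elliptic quadric |
| $d^{2/3}$ to $d$ | $\sqrt k/d$ | $2$, along sequences | restricted quadric |
| $d$ to $d^a$ | $d^{-1/2}$ | $1$, along sequences with $k\ll d^{3/2}$ | dual BCH, Kerdock |

## 6. Conclusions

For General Selection with cosine similarity, the floor $(1-\lambda)Q$ can be raised by order $(1-Q)g(k,d)$. For polynomial budgets it can be raised no further.

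These results concern the selection objective rather than classification accuracy, and the constants are not numerical predictions at $d=512$. We do not determine the order for superpolynomial $k$, or for nonnegative features with small $Q$.

# Appendix

## A. Proofs of the Guarantees

### A.1. Proof for Lemma 2

The matrix $X=P+F-T$ has nonnegative entries, so $\operatorname{tr}X^3\ge0$. Its positive eigenvalues therefore contribute at least half of $\|X\|_3^3$. Since $T$ is positive semidefinite, each eigenvalue of $X$ is at most the corresponding eigenvalue of $P+F$. Thus $\|X\|_3\le2^{1/3}\sigma\le2\sigma$, and $\|T\|_3\le3\sigma$.

Expanding $(P-T)^3=(X-F)^3$ and applying Hölder's inequality gives

$$
\operatorname{tr}(P-T)^3\ge-3\|X\|_3^2\|F\|_3-3\|X\|_3\|F\|_3^2-\|F\|_3^3\ge-19\sigma^2\|F\|_3.\qquad\square
$$

### A.2. Proof for Lemma 3

Put $t(x,y)=\langle v_x,v_y\rangle$ and $r=(t-\tau)_+\le\frac32$. Apply Lemma 2 with $T=[t]$, $P=[\tau]$ and $F=[r]$. By (2) and (3),

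$$
\tfrac12d^{-2/3}\le3\tau+3\big(\tfrac32\tau^2/\kappa^2\big)^{1/3}.
$$

Hence $\tau=\Omega(\min\{d^{-2/3},\kappa/d\})$.

The first two inequalities of (3) give

$$
\mathbb E|t|\le2\mathbb Et_+\le4\tau,\qquad \mathbb E|t|^3\le2\mathbb E(\tau+r)^3\le8\tau^3+18\tau/\kappa.
$$

By Cauchy–Schwarz,

$$
\frac1{16d^2}\le(\mathbb Et^2)^2\le\mathbb E|t|\cdot\mathbb E|t|^3\le32\tau^4+72\tau^2/\kappa.
$$

Hence $\tau=\Omega(\min\{d^{-1/2},\sqrt\kappa/d\})$. For $\kappa\ge1$, the larger of the two minima is $g(\kappa,d)$. $\square$

### A.3. Proof for Theorem 1

**Centering.** Let $\bar c=\mathbb Ec_x$, so that $Q=|\bar c|^2$. Define

$$
v_x=\frac{c_x-\bar c}{\sqrt{1-Q}},\qquad t(x,y)=\langle v_x,v_y\rangle,\qquad b_y=\frac{1-|v_y|^2}2.
$$

Since $|c_y-\bar c|^2=1-Q-2\langle\bar c,c_y-\bar c\rangle$, we have

$$
Z(x,y):=\frac{f(x,y)-\langle c_x,\bar c\rangle}{1-Q}=t(x,y)+b_y.
$$

Note that $\mathbb E_yZ=0$, $\mathbb E_xZ=b_y$ and $\mathbb Eb_y=0$. Moreover $\Delta=\mathbb E_x\Delta_x$, where

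$$
\Delta_x=\mathbb E_U\tfrac1KM^K\big((Z(x,u))_{u\in U}\big).
$$

**Sampling.** Let $p_x(z)=\Pr_y[Z(x,y)>z]$, and let $Y_z$ count the $u\in U$ with $Z(x,u)>z$. Integrating over levels and subtracting $\mathbb E_yZ=0$ gives

$$
\Delta_x=\int_{\mathbb R}\Big(\frac{\mathbb E\min\{Y_z,K\}}K-p_x(z)\Big)dz.
$$

A concave function of a sample sum has at least as large an expectation without replacement as with replacement [13, Theorem 4]. Therefore

$$
\Delta_x\ge\int_{\mathbb R}\psi(p_x(z))\,dz,\qquad \psi(p)=\frac{\mathbb E\min\{\mathrm{Bin}(m,p),K\}}K-p.\tag{5}
$$

We claim that

$$
\psi(p)\ge\tfrac12\min\{kp,1-p\}.\tag{6}
$$

The function $\psi$ vanishes at $0$ and $1$. It is concave, being the Bernstein polynomial of a concave function. So it suffices to check (6) at the corner $p=K/m$.

For $Y\sim\mathrm{Bin}(m,K/m)$, de Moivre's mean deviation formula gives $\mathbb E(K-Y)_+=K(1-p)\Pr[Y=K]$. Thus $\psi(p)=(1-p)(1-\Pr[Y=K])$. The probabilities of $K+1$ and $K-1$ are $\frac K{K+1}$ and $\frac{m-K}{m-K+1}$ times that of $K$. Both factors are at least $\frac12$, so $\Pr[Y=K]\le\frac12$. This proves (6).

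**Tails.** Choose $\theta_x$ with $p_x(z)\ge K/m$ for $z<\theta_x$ and $p_x(z)\le K/m$ for $z>\theta_x$. By (5) and (6),

$$
2\Delta_x\ge k\,\mathbb E_y(Z-\theta_x)_++\mathbb E_y(\theta_x-Z)_+.
$$

Put $\kappa=\max\{k,1\}$, $D_x=\Delta_x/\min\{k,1\}\ge0$ and $D=\mathbb ED_x$. Because $\mathbb E_yZ=0$, we have $\theta_x\le\mathbb E_y(\theta_x-Z)_+\le2D_x$ and $|\theta_x|\le\mathbb E_y|Z-\theta_x|\le2D_x$. Consequently

$$
\mathbb E_y(Z-2D_x)_+\le2D_x/\kappa,\qquad \mathbb E_y|Z|\le4D_x,\qquad \mathbb E|b_y|\le4D.\tag{7}
$$

**Typical classes.** For $\omega\ge10$, let

$$
A=\{x:D_x\le\omega D,\ |b_x|\le\omega D\},\qquad \tau=5\omega D.
$$

Markov's inequality gives $\Pr[A]\ge1-5/\omega\ge\frac12$. For $x,y\in A$ we have $t-\tau\le Z-2D_x$, so

$$
\mathbb E_{y\in A}(t(x,y)-\tau)_+\le\tau/\kappa\qquad(x\in A).\tag{8}
$$

Take $\omega=10$. If $D\ge1/40$, then $D\ge g(\kappa,d)/40$. Otherwise $|v_x|^2=1-2b_x\in[\frac12,\frac32]$ on $A$, and Lemma 3 gives $50D\ge c_0g(\kappa,d)$. The theorem follows because $\Delta=\min\{k,1\}D$ and $g(k,d)=\min\{k,1\}g(\kappa,d)$. $\square$

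### A.4. Proof for Theorem 2

Keep the notation of A.3. Now $k\to\infty$, so $D_x=\Delta_x$ and $\kappa=k$. Write $g=g(k,d)$. A subsequence violating the theorem has $\Delta=O(g)$, so by Theorem 1 we may assume $\Delta=\Theta(g)$.

Let $\omega\to\infty$ slowly. Specifically, every fixed power of $\omega$ is to be negligible against $d$, against $k$, and against each ratio that the hypothesis sends to infinity. Then $\Pr[A]=1-o(1)$, and $|v_x|^2=1+O(\omega\Delta)=1+o(1)$ on $A$.

Split $m$ independent trials into $K$ groups, each of size at least $\lfloor m/K\rfloor\ge k$. Counting the groups that contain a success gives $\psi(p)\ge(1-p)(1-e^{-(k-1)p})$. Hence, uniformly,

$$
\psi(p)\ge(1-o(1))(1-p)\ \text{ if }p\ge\omega/k,\qquad \psi(p)\ge(1-o(1))kp\ \text{ if }p\le1/(\omega k).\tag{9}
$$

#### The two rising ranges

Put $\delta=\omega^{-6}$. On $A\times A$, define

$$
\ell=(-t-\tau)_+,\qquad r=(t-\delta)_+,\qquad \varphi=\min\{(t-\tau)_+,\delta\}.
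$$

For large $d$ we have $r\le1$. Also $t_+\le\tau+\varphi+r$, and by (8) the row means of $\varphi$ are at most $\tau/k$.

Fix $x\in A$. By (7) and Markov's inequality, $p_x(z)\ge\frac12$ for $z\le-4\omega\Delta$; here we use $\mathbb E_yZ_-=\frac12\mathbb E_y|Z|$. Likewise, for $z\ge\delta/2$,

$$
p_x(z)\le\frac{2\Delta_x}{k(\delta/2-2\Delta_x)}\le\frac1{\omega k}.
$$

Apply (9) to these two parts of the integral (5). For $y\in A$ we have $-4\omega\Delta-Z\ge-t-\tau$ and $Z-\delta/2\ge t-\delta$. Averaging over $x$ yields

$$
\Delta\ge(1-o(1))(\mathbb E\ell+k\rho),\qquad \rho:=\mathbb Er.\tag{10}
$$

In (10), and in the proofs of (a) and (c), expectations and matrices are taken over $A$. In particular, $\rho=O(g/k)$.

**Range (a).** Here $\tau/k=O(\omega/d)$. By (2),

$$
\|[\tau+\varphi]\|_3\le\tau+(\delta\tau^2/k^2)^{1/3}=o(d^{-2/3}/\omega).
$$

Define weights

$$
w_x=\Big(\mathbb E_yr(x,y)+\frac1{\omega d}\Big)^{-1}\le\omega d,\qquad \nu=\mathbb Ew_x.
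$$

By Jensen's inequality, $\nu\ge(\rho+1/(\omega d))^{-1}=\Omega(d)$.

Obtain $T,P,F$ from $[t],[r],[\tau+\varphi]$, respectively, by multiplying entry $(x,y)$ by $\sqrt{w_xw_y}$. Then $T\le P+F$ entrywise, and the following hold.

- $T$ is positive semidefinite, with rank at most $d$ and trace $(1+o(1))\nu$.
- $\|F\|_3\le\omega d\,\|[\tau+\varphi]\|_3=o(\nu^{1/3})$.
- $P$ is similar to a nonnegative matrix with row sums at most $1$, so its eigenvalues lie in $[-1,1]$.
- By symmetry of $r$, $\|P\|_3^3\le\operatorname{tr}P^2=\mathbb E[r^2w_xw_y]\le\mathbb E[r\,w_x^2]\le\nu$.

Lemma 2 gives $\operatorname{tr}(P-T)^3\ge-o(\nu)$.

Let $s_i$ be the nonzero eigenvalues of $T$, with orthonormal eigenvectors $z_i$. Put $a_i=z_i^{\mathsf T}Pz_i\le1$. Since $z_i^{\mathsf T}P^2z_i\ge a_i^2$,

$$
\operatorname{tr}(P-T)^3\le\nu+\sum_i(-3a_i^2s_i+3a_is_i^2-s_i^3).
$$

Each summand is at most $4-3s_i$. For $s_i\le2$, the summand is maximized at $a_i=s_i/2$, and the claim becomes $(s_i-2)^2(s_i+4)\ge0$. For $s_i\ge2$, it is maximized at $a_i=1$, and the claim becomes $(s_i-2)^2(s_i+1)\ge0$.

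Thus $-o(\nu)\le4d-2\nu$, and $\nu\le(2+o(1))d$. It follows that $\rho\ge1/\nu-1/(\omega d)\ge(1-o(1))/(2d)$. Now (10) proves (a).

**Range (c).** Here $g=\sqrt k/d$. By (8), $\mathbb Et_+^2=O(\tau^2+\tau/k)=o(1/d)$. We also have $t_-\le\ell+\tau$ and $\tau=o(d^{-1/2})$. So (3) gives $\mathbb E\ell^2\ge(1-o(1))/d$.

Next, $\tau^3=O(\omega^3(k/d)^2g/k)$ and $\mathbb E\varphi^3\le\delta^2\tau/k$ are both $o(g/k)$, while $\mathbb Er^3\le\rho=O(g/k)$. By (3) and Minkowski's inequality,

$$
\mathbb E\ell^3\le\mathbb Et_-^3\le\mathbb Et_+^3\le\rho+o(g/k).
$$

The arithmetic–geometric mean inequality and Cauchy–Schwarz now give

$$
\mathbb E\ell+k\rho+o(g)\ge\mathbb E\ell+k\,\mathbb E\ell^3\ge2\sqrt k\,\mathbb E\ell^2\ge(2-o(1))\frac{\sqrt k}d.
$$

With (10), this proves (c).

#### The two plateaus

We first find a set of classes that share a threshold close to $\Delta$. Expectations are again over $B$.

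Let $\gamma_x$ be the least $z\ge0$ with $p_x(z)\le\omega/k$. If $\gamma_x>0$, applying (9) below $\gamma_x$ gives

$$
\Delta_x\ge(1-o(1))\,\mathbb E_y(\gamma_x-Z)_+\ge(1-o(1))\gamma_x.
$$

So $\gamma_x\le(1+o(1))\Delta_x$ for all $x$. Above $\gamma_x$, (6) gives $\psi(p)\ge kp/(4\omega)$, and hence

$$
\mathbb E_y(Z-\gamma_x)_+\le4\omega\Delta_x/k.\tag{11}
$$

Since $b_y-2\Delta=\mathbb E_x(Z-2\Delta_x)$, Jensen's inequality and (7) give $\mathbb E(b_y-2\Delta)_+\le2\Delta/k$. Therefore

$$
-\mathbb E[b_x\mathbf 1_A]=\mathbb E[b_x\mathbf 1_{B\setminus A}]\le10\Delta/\omega+2\Delta/k=o(\Delta).
$$

It follows that $\mathbb E[(\gamma_x-b_x)\mathbf 1_A]\le(1+o(1))\Delta$.

On $A$, the pair $(\gamma_x,b_x)$ lies in $[0,2\omega\Delta]\times[-\omega\Delta,\omega\Delta]$. A grid of side $\Delta/\omega$ divides $A$ into $O(\omega^4)$ cells. Discard the cells of probability below $\omega^{-6}$. This removes probability $O(\omega^{-2})$, and changes the last expectation by $O(\Delta/\omega)$. So some remaining cell $S$ contains a class with $\gamma_x-b_x\le(1+o(1))\Delta$.

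Consequently there is $\alpha=(1+o(1))\Delta$ with $\gamma_x-b_y\le\alpha$ for all $x,y\in S$. Then $t-\alpha\le Z-\gamma_x$ on $S\times S$, and (11) gives

$$
\mathbb E_{y\in S}(t(x,y)-\alpha)_+\le4\omega^8\Delta/k\qquad(x\in S).\tag{12}
$$

It remains to bound $\alpha$ from below. From now on, expectations and matrices are over $S$.

**Range (b).** The right side of (12) is $o(1/d)$. By (2), $F=[(t-\alpha)_+]$ satisfies $\|F\|_3=o(d^{-2/3})$. Lemma 2, with $T=[t]$ and $P=[\alpha]$, gives

$$
\|T\|_3=O(d^{-2/3}),\qquad \operatorname{tr}(T-P)^3\le o(d^{-2}).
$$

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $T$, so that $s_1=o(1)$. The matrix $P$ has rank one and eigenvalue $\alpha$. By interlacing, the $i$th largest eigenvalue of $T-P$ is at least $s_{i+1}$ for $i<|S|$. The smallest is at least $-\alpha$. Hence

$$
\alpha^3+o(d^{-2})\ge\sum_{i\ge2}s_i^3\ge\frac{(\operatorname{tr}T-s_1)^3}{d^2}=\frac{1-o(1)}{d^2}.
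$$

This proves (b).

**Range (d).** We may assume $\alpha^2\le1/d$. The right side of (12) is $o(d^{-3/2})$. Using a cubic of Levenshtein's type [9], we get

$$
(\mathbb Et^3-\alpha^2\mathbb Et)+\alpha(\mathbb Et^2-\alpha^2)=\mathbb E(t-\alpha)(t+\alpha)^2\le o(d^{-3/2}).\tag{13}
$$

Keep only the entries of $\mathbb Ev_x^{\otimes3}$ whose first two indices agree. Cauchy–Schwarz then gives $\mathbb Et^3\ge\frac1d\big|\mathbb E[|v_x|^2v_x]\big|^2$.

The vector $\mathbb E[|v_x|^2v_x]$ is within $O(\omega\Delta)=o(d^{-1/4})$ of $\mathbb Ev_x$. By (12), $|\mathbb Ev_x|^2=\mathbb Et=O(d^{-1/2})$. Thus $\mathbb Et^3\ge\frac1d\mathbb Et-o(d^{-3/2})$, and the first bracket in (13) is at least $-o(d^{-3/2})$.

Since $\alpha=\Theta(d^{-1/2})$, we conclude that $\alpha^2\ge\mathbb Et^2-o(1/d)\ge(1-o(1))/d$. $\square$

## B. Proofs for the Examples

### B.1. Proof for Lemma 1

Repeat every codeword the same number of times, at least $m$. Give each copy of a word $v$ the feature $(\sqrt Q,\sqrt{1-Q}\,v)$. The first coordinate can be dropped if $Q=0$.

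The similarities are $Q+(1-Q)t$, where $t$ is the inner product of the words. The words sum to zero, so the mean similarity is $Q$, and the penalty equals $\lambda Q$ for every $U$. Thus $\Gamma(U)$ is the mean top-$K$ average of $t$, which is at most $1$.

If $U$ contains $j$ copies of a word, the top-$K$ average for that word is at most $\alpha+(1-\alpha)j/K$. The mean of $j$ over the words is $m/n$, which gives the second bound.

For a binary code, first replace $v$ by the nonnegative unit vector $(v_+,v_-)$. The inner products become $(1+t)/2$. Then scale by $\sqrt{2-2Q}$ and append the coordinate $\sqrt{2Q-1}$. The similarities are again $Q+(1-Q)t$. $\square$

### B.2. Proof for Lemma 4

Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and let $H$ be an additive subgroup of order $s$. The subgroup $H^\perp=\{\beta:\chi(a\beta)=1\text{ for all }a\in H\}$ has index $s$.

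Index the $L$ coordinates by $(a,z)\in(H\setminus\{0\})\times\mathbb F_{q^2}$. For each of the $sq^3$ triples $(\beta_0,\beta_1,\beta_2)\in(\mathbb F_q/H^\perp)\times\mathbb F_{q^2}\times\mathbb F_q$, take the unit vector with entries

$$
L^{-1/2}\chi\big(a(\beta_0+\beta_1z+(\beta_1z)^q+\beta_2z^{q+1})\big).
$$

Summing over $\beta_0$ shows that these vectors sum to zero. The Hermitian inner product of two of them is $\Sigma/L$, where $\Sigma$ is the sum of the character values for the difference of their triples. There are three cases for a nonzero difference.

1. If $\beta_1=\beta_2=0$, then $\beta_0\notin H^\perp$ and $\Sigma=-q^2$.
2. If $\beta_2=0$ and $\beta_1\ne0$, then $\beta_1z+(\beta_1z)^q$ is uniform on $\mathbb F_q$, and $\Sigma=0$.
3. If $\beta_2\ne0$, the polynomial equals $\beta_2(z+\beta_1^q/\beta_2)^{q+1}+\gamma$ for some $\gamma\in\mathbb F_q$. The norm $z^{q+1}$ takes the value zero once, and each nonzero value of $\mathbb F_q$ exactly $q+1$ times. The sum over $z$ is therefore $-q\chi(a\gamma)$. Summing over $a$ gives $\Sigma=q$ or $\Sigma=-q(s-1)$.

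The Gram matrix is thus real and positive semidefinite, with rank at most $L$. It is therefore realized by unit vectors in $\mathbb R^L$, which still sum to zero. Their pairwise inner products are at most $q/L$. In characteristic $2$, the original vectors are already binary. Finally, (4) follows from Lemma 1 and $sq^3\ge qL$. $\square$

### B.3. Proof for Theorem 3

Put $d_0=\lfloor(d-1)/2\rfloor\ge d/4$. By Lemma 1, it suffices to find a binary code of length at most $d_0$ whose instances have gain $O_a(g)$. We then pad the features with zeros.

**Case $k\le d^{1/3}$.** Take the largest $L=2^j-1\le d_0$. The binary simplex code is an $(L,L+1,-1/L)$-code. Lemma 1 gives gain at most $k/L=O(k/d)$.

In the remaining cases we may assume $d_0\ge64$. Otherwise $g=\Omega(1)$, and the bound $\Gamma\le1$ for the same code suffices.

**Case $d^{1/3}\le k\le d$.** Choose a power of two $q\in[d_0^{1/3},d_0^{1/2}]$ within a constant factor of $\max\{d^{1/3},\sqrt k\}$. Let $s$ be the largest power of two with $s\le q$ and $L=(s-1)q^2\le d_0$. Then $s\ge2$.

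If $s=q$, then $L\ge q^3/2\ge d_0/2$. Otherwise $(2s-1)q^2>d_0$, so $L\ge d_0/3$. In both cases (4) gives gain $O(q/d)=O(g)$.

**Case $d\le k\le d^a$.** Let $L\in(d_0/2,d_0]$ be a power of two, and put $j=\lceil a\rceil+1$. Let $\chi$ be a nontrivial additive character of $\mathbb F_L$. Take the $2L^j$ dual BCH words

$$
\pm L^{-1/2}\big(\chi(\beta_1z+\beta_2z^3+\dots+\beta_jz^{2j-1})\big)_{z\in\mathbb F_L},\qquad \beta_i\in\mathbb F_L.
$$

They sum to zero. Weil's bound [14, Theorem 5.38] states that $|\sum_z\chi(p(z))|\le(\deg p-1)\sqrt L$ for every polynomial $p$ of odd degree over $\mathbb F_L$. So we may take $\alpha=(2j-2)/\sqrt L$. The gain is at most $\alpha+(k+1)/(2L^j)=O_a(d^{-1/2})$. $\square$

### B.4. Proof for Theorem 4

Apply Lemma 1 with $Q=0$ to the following codes.

(a) The vectors $\pm e_1,\dots,\pm e_d$ form a $(d,2d,0)$-code. The gain is at most $(k+1)/(2d)$.

(b) Use Lemma 4 with $s=q$, where $q$ is the largest prime not exceeding $d^{1/3}$. By the prime number theorem, $q\sim d^{1/3}$ and $L\sim d$. Since $k\ll q^2$, the bound (4) is $(1+o(1))d^{-2/3}$.

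(c) Use Lemma 4 with the given $s$ and $q$. The bound (4) is $(2+o(1))\sqrt k/d$.

(d) For $d=4^j\ge16$, the Kerdock code has length $d$, size $d^2$ and minimum distance $(d-\sqrt d)/2$, and it is closed under complementation [15, Chapter 15]. It is therefore a $(d,d^2,d^{-1/2})$-code. The gain is at most $d^{-1/2}+(k+1)/d^2=(1+o(1))d^{-1/2}$. $\square$

### B.5. Proof for Corollary 1

For $\lambda=0$ we have $h(U)\le1$, so $\Gamma(U)\le1$. Theorem 1 bounds the ratio by $1/(cg)$.

Conversely, take the nonnegative instances of Theorem 3 with $Q=\frac12$. Add $m$ classes with the nonnegative feature $\bar c/|\bar c|$, and let the number of copies of each original feature tend to infinity. The mean similarity tends to $\frac12$.

Random Selection avoids the added classes with probability tending to $1$, so $\limsup\Delta\le C_ag$. Selecting exactly the added classes gives $h\to|\bar c|=1/\sqrt2$, and hence a gain tending to $\sqrt2-1$. The supremum of the ratio is therefore at least $(\sqrt2-1)/(C_ag)$. $\square$
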